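# Inadmissibility of Split Conformal Prediction Under Known, Bounded Covariate Shift, With an Application to Causal Inference

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Data splitting is widely believed to make conformal prediction sets needlessly long. We prove a finite-sample, distribution-free form of this belief. Suppose that covariate shift is absent, or is known and bounded away from zero and infinity. For any learner, we construct a randomized prediction set, not necessarily an interval, that has exactly the coverage of split conformal prediction and no greater expected length under every distribution. Once both folds exceed an explicit size, one such method is strictly shorter whenever the expected length is finite, the scores have no ties, and the outcome has a conditional density with no flat part. The saving can be large. For least squares with an equal split in the Gaussian linear model with $p$ covariates, the whole cost of splitting is asymptotically recovered if $p\gg n^{1/3}$ and $p/n\to\kappa<1/2$. At $\kappa=0.4$ this is 42% of the length. The order $n^{1/3}$ is sharp: if $1\ll p\ll n^{1/3}$, no valid method that is never longer in expectation than the split method recovers a positive fraction of the cost. We also apply the construction to the prediction of counterfactual outcomes.

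**KEYWORDS:** Admissibility; Causal inference; Conformal inference; Covariate shift; Data splitting

## 1. Introduction

Conformal inference turns any learning algorithm into a prediction set with finite-sample coverage (Vovk, Gammerman, and Shafer 2005). Its most widely used version trains on one part of the sample and calibrates on the rest (Papadopoulos et al. 2002; Lei et al. 2018). Weighting extends this version to covariate shift (Tibshirani et al. 2019) and to potential outcomes (Lei and Candès 2021).

Qin et al. (2024) argued that splitting lengthens prediction intervals, and proposed unsplit methods that were shorter in simulations. Their coverage guarantees are asymptotic, and their length comparisons concern particular distributions. This leaves a basic question open. Does splitting waste information outright, or must a method that beats it under one distribution lose to it under another?

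There is reason to expect a trade-off. The learner is arbitrary, so training on more data may make it worse. Averaging fits over splits may also do harm, since the error density need not be unimodal. Choosing the shortest of several split intervals can lose coverage.

This article shows that no trade-off is needed, and makes three contributions.

1. **Inadmissibility.** For any learner and any known weight function bounded above and below, two fits suffice to build a set with the same coverage as the split method and no greater expected length, under every distribution (Theorem 1). Under mild conditions on the fold sizes and the distribution, the improvement is strict (Theorem 2).
2. **Recovery of the whole cost.** With more fits, the set can be steered toward any challenger, such as a parametric interval, under the same guarantee (Theorem 3). For least squares in the Gaussian linear model with $p/n\to\kappa\in(0,1/2)$, it attains the limiting length of the full-sample parametric interval (Theorem 5).
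3. **A barrier at $n^{-1/3}$.** Consider Gaussian errors, an equal split, and a learner with root mean squared error $\sigma$, where $n^{-1/2}\ll\sigma\ll1$ and a fourth-moment condition holds. The benefit of averaging two fits can be had at no cost to any distribution if $\sigma\gg n^{-1/3}$. No such method saves a positive fraction of the excess length if $\sigma\ll n^{-1/3}$ (Theorem 4).

Our comparisons concern expected Lebesgue measure. The improved sets are randomized and can be disconnected. We do not settle admissibility among methods that must return intervals. Proofs are in the Appendix.

## 2. Improved Conformal Prediction Methods

### 2.1. A Short Review of Existing Methods

Let $Z_i=(X_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, be iid from a law $P$ on $\mathbb R^p\times\mathbb R$. An independent test point $Z_0=(X_0,Y_0)$ has law $Q$, where $dQ=w(x)\,dP/\bar w$ and $\bar w=E_Pw(X)$. We impose the following condition.

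**(W)** The function $w$ is known and, after rescaling, $1\le w\le W$.

The case $w\equiv1$ is ordinary conformal prediction. For a function $g(x,y)$, write
$$Qg=\int g\,dQ,\qquad \Lambda g=\iint g(x,y)\,dy\,dQ_X(x).$$
Sets are identified with their indicators, and $A(x)$ denotes the section of a set $A$ at $x$. All maps are assumed jointly measurable.

A *method* is a function $\psi(x,y)\in[0,1]$ computed from the data and auxiliary randomness. It reports $\{y:\psi(X_0,y)>\xi\}$, with $\xi$ an independent uniform variable. Its coverage and expected length are
$$\mathrm{Cov}_P(\psi)=E(Q\psi),\qquad \mathrm{Len}_P(\psi)=E(\Lambda\psi).$$

A *learner* maps the observations in an ordered training set $T\subset[n]$ of size $m$ to a real score $S_T(x,y)$. Examples are the absolute residual $|y-\hat\mu_T(x)|$ and the CDF score $|F(y\mid x;\hat\theta_T)-1/2|$. For $I\subset[n]$, define
$$M_T(s;I)=\sum_{i\in I\setminus T}w(X_i)\big[1\{S_T(Z_i)\ge s\}-\alpha\big].$$
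The weighted split conformal set at level $1-\alpha\in(0,1)$ is
$$C_T=\big\{(x,y):M_T(S_T(x,y);[n])+(1-\alpha)w(x)>0\big\}.\tag{1}$$
Its coverage is at least $1-\alpha$ (Tibshirani et al. 2019). Without ties, it exceeds $1-\alpha$ by at most the largest possible normalized weight, which is bounded by $W/(n-m+1)$. Coverage and expected length do not depend on $T$, and we write them as $\mathrm{Cov}_P(\mathrm{split})$ and $\mathrm{Len}_P(\mathrm{split})$.

We say that $\psi$ *dominates* the split method if
$$\mathrm{Cov}_P(\psi)=\mathrm{Cov}_P(\mathrm{split})\quad\text{and}\quad \mathrm{Len}_P(\psi)\le\mathrm{Len}_P(\mathrm{split})\quad\text{for every }P.\tag{2}$$
The split method is *inadmissible* if, for some such $\psi$, the inequality is strict at a law under which $Y$ has a conditional density. This definition excludes cheap gains from removing overcoverage or exploiting atoms.

Several approaches reduce the cost of splitting. Cross-conformal prediction, the jackknife+ and majority votes over splits reuse observations, with worst-case miscoverage bounds of about $2\alpha$ (Vovk 2015; Barber et al. 2021; Solari and Djordjilović 2022; Gasparin and Ramdas 2024). Yang and Kuchibhotla (2025) and Liang, Zhu, and Barber (2024) select among fitted models, and Das et al. (2026) optimize the split ratio. Optimal sets for a given law or prior are studied by Hoff (2023), Tibshirani, Barber, and Ramdas (2026), and Li (2026). To our knowledge, none of these works gives a strict improvement in the sense of (2). The closest precedent in spirit is the inadmissibility of data splitting for selective hypothesis tests (Fithian, Sun, and Taylor 2014).

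### 2.2. Domination With Two Splits

Take two training sets, with split sets $C_1$ and $C_2$. Reporting one of them at random has the coverage and expected length of the split method. Where the two sets disagree, this includes a candidate outcome by a fair coin toss.

We replace the coin by a vote. Cut the region of disagreement into two halves of equal length, and let a few observations indicate which half is more probable. Given $N$ voters, a half that receives $k$ votes is included with probability
$$b_N(k)=\begin{cases}(N+1)/\{2(k+1)\},&2(k+1)>N+1,\\ 1/2,&2(k+1)=N+1,\\ 0,&2(k+1)<N+1.\end{cases}$$
This is the smoothed conformal predictor at level $1/2$ for a binary label, so it covers as often as the coin. Condorcet's jury theorem will show that it uses no more length.

The voters also help to calibrate $C_1$ and $C_2$. We therefore hold the vote only where the sets disagree whatever the voters' values. Rejection sampling, used for prediction sets by Park et al. (2022), gives the voters the target law.

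Call $I_0=[n-r]$ the *pool* and the last $r$ observations the *reserve*. For training sets $T_j\subset I_0$ chosen independently of the data, abbreviate $S_{T_j},M_{T_j},C_{T_j}$ to $S_j,M_j,C_j$. For a margin $h>0$, put
$$\mathrm{In}_j=\{M_j(S_j(x,y);I_0)>h\},\qquad \mathrm{Out}_j=\{M_j(S_j(x,y);I_0)<-h\}.$$

**Algorithm 1: Voting on the disagreement between two splits**

> **Input:** a learner, $r$, $h$, and training sets $T_1,T_2\subset I_0$ of size $m$.
>
> **Prepare, without using the reserve.** Let $\Delta=(\mathrm{In}_1\cap\mathrm{Out}_2)\cup(\mathrm{In}_2\cap\mathrm{Out}_1)$, deleting any section of zero or infinite length. Partition $\Delta$ into $U$ and $V$ so that $U(x)$ and $V(x)$ have equal length for every $x$.
>
> **Vote.** Independently declare each reserve observation in $\Delta$ active with probability $w(X_i)/W$. Let $N_U,N_V$ count the active observations in $U,V$, and let $N=N_U+N_V$. Let $I$ be $[n]$ with the active indices removed.
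>
> **Check.** For $j=1,2$ and every $s$ with $|M_j(s;I_0)|>h$, require that $M_j(s;I)$ have the same sign as $M_j(s;I_0)$ and absolute value above $(N+1)W$.
>
> **Result.** Start from $\psi=(1_{C_1}+1_{C_2})/2$. If the check passes, reset $\psi$ to $b_N(N_U)$ on $U$ and to $b_N(N_V)$ on $V$.

The check always passes if $h\ge(r+1)W$. Put $\theta=Q(U)/Q(\Delta)$, with $\theta=1/2$ if $Q(\Delta)=0$, and define
$$\gamma_N(\theta)=1-E\{b_N(B)+b_N(N-B)\},\qquad B\sim\mathrm{Bin}(N,\theta).$$

**Theorem 1.** Assume (W). For every learner and every choice of inputs, Algorithm 1 dominates the split method, and
$$\mathrm{Len}_P(\mathrm{split})=\mathrm{Len}_P(\psi)+\tfrac12E\big[1\{\text{check passes}\}\,\Lambda(\Delta)\,\gamma_N(\theta)\big].\tag{3}$$
Here $\gamma_N(\theta)\ge0$, with strict inequality if $N\ge2$ and $\theta\ne1/2$. Moreover, with $\delta=|2\theta-1|$,
$$\gamma_N(\theta)\ge\frac{\delta}{1+\delta}\Big\{1-4e^{-(N-1)\delta^2/2}\Big\}.\tag{4}$$

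For strict improvement we use the following condition on $P$.

**(A)** (i) For almost every $x$, $Y$ has a conditional density that does not equal a positive constant on any set of positive length. (ii) The scores of two new independent observations are almost surely distinct. (iii) $\mathrm{Len}_P(\mathrm{split})<\infty$.

For absolute residuals, and for CDF scores with a strictly increasing working CDF, part (ii) follows from part (i).

**Theorem 2.** Assume (W) and
$$\min(\alpha,1-\alpha)\,\min(m,\,n-m-3)>4W.\tag{5}$$
For every learner there is a version of Algorithm 1, not depending on $P$, such that $\mathrm{Len}_P(\psi)<\mathrm{Len}_P(\mathrm{split})$ for every $P$ satisfying (A). Hence the split method is inadmissible as soon as one law satisfies (A).

Some condition like (A)(i) is necessary. If $Y$ given $X$ is uniform on $[0,1]$ and the split sets lie in $[0,1]$, their length equals their coverage and cannot be reduced. The saving in Theorem 2 can be very small. Section 4 examines when large savings are possible.

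### 2.3. Domination With Many Splits and a Working Model

More splits enlarge the region of disagreement. Within that region we can move toward a challenger set $H$ computed from the pool. The challenger needs no coverage guarantee of its own.

Two devices make this safe. First, the amounts added and removed are scaled so that their effects on coverage cancel exactly. Second, an unbiased test decides whether the exchange saves length. When the test does not reject, we take a small step in the opposite direction. On average, this reverse step pays for the false rejections.

**Algorithm 2: Moving toward a challenger**

> **Input:** a learner, $r$ divisible by 3, training sets $T_1,\dots,T_K\subset I_0$ of size $m$, and a set $H$ and a number $L\in(0,\infty)$ computed from the pool.
>
> **Prepare.** Take $h=(r+1)W$. Let $a_{\rm in}=K^{-1}\sum_j1_{\mathrm{In}_j}$, $a_{\rm out}=K^{-1}\sum_j1_{\mathrm{Out}_j}$ and $\Delta=\{a_{\rm in}>0,\ a_{\rm out}>0\}$. Put $u=a_{\rm out}1_{\Delta\cap H}$ and $v=a_{\rm in}1_{\Delta\setminus H}$. Write $\ell_u(x),\ell_v(x)$ for their integrals over $y$. At any $x$ where $\ell_u+\ell_v>L$, reset all four functions to zero.
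>
> **Balance.** Independently mark each of the first $r/3$ reserve observations as type $u$, type $v$ or neither. The first two probabilities are $w(X_i)u(Z_i)/W$ and $w(X_i)v(Z_i)/W$. From the counts, set $s_u=\min\{1,N_v/(N_u+1)\}$ and $s_v=\min\{1,N_u/(N_v+1)\}$.
>
> **Test.** Pair the other reserve observations. For each pair $(Z,Z')$, toss a coin with heads probability
> $$\frac12+\frac{w(X)w(X')\{u(Z)\ell_v(X')-v(Z)\ell_u(X')\}}{2W^2L}.$$
> Apply the randomized binomial test of fairness with exact size $1/(K+1)$, rejecting for many heads. Set $G=1$ upon rejection and $G=-1/K$ otherwise.
>
> **Result.** $\psi=K^{-1}\sum_j1_{C_j}+G(s_uu-s_vv)$.

**Theorem 3.** Assume (W). For every learner, challenger and choice of inputs, the output of Algorithm 2 takes values in $[0,1]$ and dominates the split method.

A misspecified working model for $H$ therefore costs neither coverage nor expected length, at any sample size.

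## 3. Causal Inference With Improved Conformal Sets

Consider iid units with covariates $X$, treatment $D$ and potential outcomes $Y(0),Y(1)$. Assume that $Y=Y(D)$, that $D$ is independent of the potential outcomes given $X$, and that $\pi(x)=\Pr(D=1\mid X=x)$ is bounded away from zero and one. We wish to predict $Y(1)$ for a control unit.

Condition on the treatment indicators. The treated pairs $(X,Y(1))$ are then iid from a law $P$. The control unit has law $Q$, with $w\propto(1-\pi)/\pi$. The set (1) is the counterfactual prediction set of Lei and Candès (2021).

**Corollary 1.** (a) If $\pi$ is known, Theorems 1–3 apply to this counterfactual set.

(b) Suppose that $\pi$ is unknown but constant on each of finitely many known strata. Let the split method use any weight function with values in $[1,W]$ computed from the stratum-by-arm counts. Modify Algorithm 1 by activating every reserve observation in $\Delta$ and holding a separate vote in each stratum, with the total $N$ used in the check. Under every such law, the resulting method has the same coverage as the split method and no greater expected length.

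Part (b) is an exact comparison even though the weights are estimated. It does not assert that the common coverage is at least $1-\alpha$.

## 4. Size of the Improvement

We now take $m=\lfloor n/2\rfloor$ and use absolute residual scores. The constants $\alpha$ and $W$ are fixed, while $P$, $w$ and the learner may vary with $n$. Let $\Phi$ and $\phi$ be the standard normal CDF and density, and put $z=\Phi^{-1}(1-\alpha/2)$.

### 4.1. Evaluation for Consistent Learners

Write $e_T=\hat\mu_T-\mu$ and $\sigma^2=E\,e_T(X_0)^2$ in the following model.

**(B)** $Y=\mu(X)+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X$. In addition, $\sigma\to0$, $n\sigma^2\to\infty$ and $E\,e_T(X_0)^4=O(\sigma^4)$.

The oracle interval has length $2z$. Heuristically, two splits disagree on a band of width $\sigma$. The band contains about $n\sigma$ observations, and the density changes by about $\sigma$ across it. A vote can therefore succeed only if $n\sigma^3$ is large. The next theorem shows that this limit applies to all methods.

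**Theorem 4.** Assume (W) and (B).

(a) $\mathrm{Len}_P(\mathrm{split})=2z+z\sigma^2+o(\sigma^2)$.

(b) Suppose $n\sigma^3\to\infty$. Choose $\sigma^{-3}\ll r\ll n$ and $\sqrt n+r\sigma\ll h\ll n\sigma$. Let $T_1$ and $T_2$ be the first and last $m$ indices of the pool. Let $U(x)$ consist of the half of each component of $\Delta(x)$ nearer to the average of the two fits. Then Algorithm 1 satisfies
$$\mathrm{Len}_P(\psi)\le2z+z\,E\Big\{\frac{e_{T_1}(X_0)+e_{T_2}(X_0)}2\Big\}^2+o(\sigma^2).$$

(c) Suppose $n\sigma^3\to0$. Let $\psi$ be any sequence of methods that, under every distribution, have coverage at least $1-\alpha$ and expected length at most that of the split method. Then, at the laws in (B),
$$\mathrm{Len}_P(\psi)=2z+z\sigma^2+o(\sigma^2).$$

By the *Gaussian linear model* we mean $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, $\mu(x)=x^\top\beta$, and independent normal errors. Take unit error variance and $1\ll p\ll n$. The classical full-sample $t$ interval then has expected length $2z+\{1+o(1)\}zp/n$, and we measure the cost of splitting against it.

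**Corollary 2.** Assume (W), and use least squares in the Gaussian linear model with unit error variance and $1\ll p\ll n$. The split method has expected length $2z+\{2+o(1)\}zp/n$.

- If $p\gg n^{1/3}$, a dominating method has expected length at most $2z+\{1+o(1)\}zp/n$.
- If $p\ll n^{1/3}$, every method as in Theorem 4(c) has expected length $2z+\{2+o(1)\}zp/n$.

### 4.2. Evaluation in Proportional Dimension

When $p$ is proportional to $n$, splitting inflates the length by a constant factor. Algorithm 2 removes this factor.

**Theorem 5.** Assume (W), and use least squares in the Gaussian linear model with error variance $\varsigma^2$ and $p/n\to\kappa\in(0,1/2)$. There are inputs to Algorithm 2, not depending on $(\beta,\Sigma,\varsigma)$, for which
$$\lim_n\mathrm{Len}_P(\mathrm{split})=\frac{2z\varsigma}{\sqrt{1-2\kappa}},\qquad \limsup_n\mathrm{Len}_P(\psi)\le\frac{2z\varsigma}{\sqrt{1-\kappa}}.$$

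The second expression is the limiting length of the classical $t$ interval. Its ratio to the first is $0.58$ at $\kappa=0.4$ and tends to zero as $\kappa\uparrow1/2$. By Theorem 3, the same method satisfies (2) at every sample size.

## Appendix: Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### A.1. Proof of Theorem 1

The function $\bar\psi=(1_{C_1}+1_{C_2})/2$ has the coverage and expected length of the split method, so we compare $\psi$ with it.

Condition on the pool, on $T_1,T_2,U$, on the set of active indices, and on the inactive reserve observations. This fixes $N$ and the outcome of the check. If the check fails, then $\psi=\bar\psi$. Suppose it passes.

The active observations and the test term in (1) change $M_j(\cdot\,;I)$ by at most $(N+1)W$. Each point of $\Delta$ therefore lies in exactly one of $C_1,C_2$. Thus $\bar\psi=1/2$ on $\Delta$, and $\psi=\bar\psi$ off $\Delta$. If $Q(\Delta)=0$, then $N=0$ almost surely, and nothing changes because $b_0(0)=1/2$.

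Otherwise, the active observations are conditionally iid from $Q(\cdot\mid\Delta)$, so $N_U\sim\mathrm{Bin}(N,\theta)$. Let $\bar b(\theta)=E\,b_N(N_U)$. For $B'\sim\mathrm{Bin}(N+1,\theta)$, let
$$J(\theta)=\Pr\{B'>(N+1)/2\}+\tfrac12\Pr\{B'=(N+1)/2\}.$$
The identity $\binom Nk=\binom{N+1}{k+1}\frac{k+1}{N+1}$ gives $\theta\bar b(\theta)=J(\theta)/2$. Since $J(1-\theta)=1-J(\theta)$, the conditional coverage contributed by $\Delta$ is
$$Q(\Delta)\{\theta\bar b(\theta)+(1-\theta)\bar b(1-\theta)\}=Q(\Delta)/2,$$
as it is for $\bar\psi$. The conditional length contributed by $\Delta$ is
$$\tfrac12\Lambda(\Delta)\{\bar b(\theta)+\bar b(1-\theta)\}=\tfrac12\Lambda(\Delta)\{1-\gamma_N(\theta)\}.$$
This gives equality of coverage and, once $\gamma_N\ge0$ is shown, identity (3) with the convention $0\cdot\infty=0$.

By symmetry take $\theta\ge1/2$. For $\theta<1$,
$$\gamma_N(\theta)=\frac{2\theta-1}{2\theta}\cdot\frac{J(\theta)-\theta}{1-\theta}.\tag{6}$$
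Use $\theta=EB'/(N+1)$ and pair the values $k$ and $N+1-k$ to obtain
$$J(\theta)-\theta=\sum_{k>(N+1)/2}\Big(1-\frac k{N+1}\Big)\{\Pr(B'=k)-\Pr(B'=N+1-k)\}.$$
All terms are nonnegative. The term $k=N$ is present and positive if $N\ge2$ and $1/2<\theta<1$. At $\theta=1$, direct evaluation gives $\gamma_N=1/2$ for $N\ge2$ and $\gamma_N=0$ otherwise.

Finally, Chernoff's bound gives $1-J(\theta)\le\{4\theta(1-\theta)\}^{(N+1)/2}$. For $N\ge1$ it follows that
$$\frac{1-J(\theta)}{1-\theta}\le4(1-\delta^2)^{(N-1)/2},$$
and (6) yields (4). For $N=0$ the right side of (4) is nonpositive. ∎

### A.2. Proof of Theorem 2

Take $r=2$ and $h=3W$, so that the check always passes. Draw $T_1,T_2$ independently and uniformly among the ordered $m$-subsets of the pool.

To define $U$, let $\tau(x,y)$ be the fraction of the length of $\Delta(x)$ lying below $y$. Draw a pair $(R,\omega)$, where $R$ is a rational box or all of $\mathbb R^p$ and $\omega$ is a nonconstant Walsh function on $[0,1]$. Give each of these countably many pairs positive probability, and set
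$$U=\big\{(x,y)\in\Delta:\{2\cdot1_R(x)-1\}\,\omega(\tau(x,y))=1\big\}.$$
This bisects each section, because $\tau$ is uniform under normalized Lebesgue measure on $\Delta(x)$.

*Step 1: $Q(\Delta)>0$ with positive probability.* It suffices to show that $\Pr(Z_0\in\mathrm{In}_1\cap\mathrm{Out}_2)>0$. Indeed, sections of zero length carry no probability by (A)(i). Sections of infinite length occur with probability zero by (A)(iii), since $\mathrm{In}_j\subset C_j$. Recall also that $P$ and $Q$ have the same null sets.

First suppose that two independent training samples order two new observations oppositely with positive probability. Change one sample into the other one entry at a time. By (A)(ii), some single change reverses the order with positive probability. Take $T_1,T_2$ differing in that entry only. By Fubini's theorem, with positive probability the set
$$\{(x,y):S_1(x,y)>S_1(Z_0),\ S_2(x,y)<S_2(Z_0)\}$$
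has positive $P$-measure. With positive probability, all $n-m-3$ pool observations outside $T_1\cup T_2$ then fall in it. On that event, (5) gives
$$M_1(S_1(Z_0);I_0)\ge(1-\alpha)(n-m-3)-W>3W,$$
$$M_2(S_2(Z_0);I_0)\le-\alpha(n-m-3)+W<-3W.$$

In the remaining case, Fubini's theorem gives a fixed score $S^*$, without ties, whose ordering of new observations agrees almost surely with that of $S_T$. Take $T_1,T_2$ with $|T_2\setminus T_1|=k=\min(m,n-m-2)$. For almost every $Z_0$, an observation falls above or below $Z_0$ in the order of $S^*$, each with positive probability.

Require the observations in $T_2\setminus T_1$ to fall above, and those in $T_1\setminus T_2$ to fall below. Go through the pool observations outside $T_1\cup T_2$ in order, keeping a running sum of their contributions to $M_j$. Require the next one to fall above if the sum is nonpositive, and below otherwise. The sum stays in $[-W,W]$, and the whole event has positive probability. On it,
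$$M_1(S_1(Z_0);I_0)\ge(1-\alpha)k-W>3W,\qquad M_2(S_2(Z_0);I_0)\le W-\alpha k<-3W.$$

*Step 2: the vote is informative.* Fix a pool and training sets with $Q(\Delta)>0$. Suppose that $\theta=1/2$ for every $(R,\omega)$. Adding the equations for $R$ and for $\mathbb R^p$ gives $Q\{1_\Delta1_R\,\omega(\tau)\}=0$ for all $R$ and $\omega$. Hence $E_Q\{1_\Delta\,\omega(\tau)\mid X\}=0$ almost surely, for every $\omega$.

The Walsh system is complete, and $\tau(x,\cdot)$ is one-to-one on $\Delta(x)$ outside a null set. So the conditional density of $Y$ is almost everywhere constant on $\Delta(X)$. Since $Q(\Delta)>0$, this contradicts (A)(i).

Thus, with positive probability, $\Lambda(\Delta)>0$, $\theta\neq1/2$ and $N=2$. Theorem 1 and (A)(iii) complete the proof. ∎

### A.3. Proofs of Theorem 3 and Corollary 1

Let $\bar\psi=K^{-1}\sum_j1_{C_j}$. The choice of $h$ gives $a_{\rm in}\le\bar\psi\le1-a_{\rm out}$, so $\psi\in[0,1]$ when $G=1$. On $\Delta$ we have $1/K\le\bar\psi\le1-1/K$, so the same holds when $G=-1/K$.

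Condition on the pool and the inputs. Then $G$ is independent of $(s_u,s_v)$. Let $N_u',N_v'$ be the counts that would arise from $r/3+1$ marked observations. By exchangeability,
$$(r/3+1)\frac{\bar w}{W}\,Qu\;Es_u=E\min(N_u',N_v')=(r/3+1)\frac{\bar w}{W}\,Qv\;Es_v.$$
Hence $Es_u=\lambda\,Qv$ and $Es_v=\lambda\,Qu$ for some $\lambda\ge0$. This also holds when $Qu=Qv=0$, since then $s_u=s_v=0$.

The conditional change in coverage is $EG\,(Es_u\,Qu-Es_v\,Qv)=0$. The conditional saving in length is
$$EG\,(Es_v\,\Lambda v-Es_u\,\Lambda u)=\lambda\,\Gamma\,EG,\qquad \Gamma=Qu\,\Lambda v-Qv\,\Lambda u.\tag{7}$$
The coins are iid with heads probability $1/2+\bar w^2\Gamma/(2W^2L)$. The rejection probability increases in $\Gamma$ and equals $1/(K+1)$ at $\Gamma=0$, where $EG=0$. So $\Gamma\,EG\ge0$, which proves Theorem 3. ∎

Corollary 1(a) is immediate. For (b), condition also on all stratum labels, which fixes the weights. Within a stratum, $(X,Y(1))$ has the same law in both arms. The argument of Section A.1 therefore applies in the stratum of the control unit, with no rejection sampling, and compares $\psi$ with $(1_{C_1}+1_{C_2})/2$. Now average over the labels. The treated units are exchangeable and the counts are symmetric in them, so $C_1$ and $C_2$ have equal coverage and equal expected length. ∎

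### A.4. Proofs of Theorem 4 and Corollary 2

Use the coordinate $t=y-\mu(x)$. Put $f=\phi(z)$ and $g(t)=1-\phi(t)/f$.

*The split radius.* Write $e=e_T$. For large $n$, the split set at $X_0$ is $|t-e(X_0)|\le q$ with $q$ finite. Given the training data, the target CDF of the score is
$$F(s)=Q\{\Phi(s+e)+\Phi(s-e)-1\},\qquad s\ge0.$$
By Taylor's theorem,
$$\sup_s|F(s)-\{2\Phi(s)-1\}|\le C\,Qe^2.\tag{8}$$
Let $B_n$ be the uniform distance between $F$ and the weighted empirical CDF of the calibration scores. The weights are bounded and half-lines form a VC class, so $\Pr(B_n>x)\le Ce^{-cnx^2}$. By (1) and (8),
$$|2\Phi(q)-1-(1-\alpha)|\le R_n:=C(Qe^2+B_n+1/n).$$
If $R_n\le\alpha/2$, then $|q-z|\le CR_n$. In all cases, scores of at least $q$ carry a fraction at least $\alpha/2$ of the calibration weight, so
$$q\le\frac C{n-m}\sum_{i\notin T}\{|\varepsilon_i|+|e(X_i)|\}.\tag{9}$$
The event $R_n>\alpha/2$ requires $Qe^2>c$ or $B_n>c$. The first has probability $O(\sigma^4)$ and is independent of the calibration errors. The second has exponentially small probability. Applying (9) on these events, with the Cauchy–Schwarz inequality on the second, gives
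$$E(q-z)^4=O(\sigma^4),\qquad q-z=O_p(\sigma^2+n^{-1/2})=o_p(\sigma).\tag{10}$$
In particular, $E(q-z)^2=o(\sigma^2)$.

*Part (a).* For any method,
$$\mathrm{Len}_P(\psi)=2z+\frac{\mathrm{Cov}_P(\psi)-(1-\alpha)}f+E\Lambda\big\{(\psi-1_{|t|\le z})\,g\big\},\tag{11}$$
and the last integrand is nonnegative. The split interval has endpoints $z+d_+$ and $-z-d_-$, where $d_\pm=q-z\pm e(X_0)$. We have $g'(z)=z$ and $|g(t)|\le C\big||t|-z\big|$. Its integral over $t$ in (11) is therefore
$$\frac z2(d_+^2+d_-^2)+O(|d_+|^3+|d_-|^3).$$
By (10), this has expectation $z\sigma^2+o(\sigma^2)$. The coverage term is $O(1/n)=o(\sigma^2)$.

*Part (b).* Write $e_j=e_{T_j}$ and $d=|e_1-e_2|$. With probability tending to one, $\mathrm{In}_j=\{S_j\le q_j^-\}$ and $\mathrm{Out}_j=\{S_j>q_j^+\}$ for finite cutoffs. By (8) and the empirical CDF bound,
$$\eta:=\max_{j,\pm}|q_j^\pm-z|=O_p(h/n+n^{-1/2}+\sigma^2)=o_p(\sigma).$$

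Covariates with $\max_j|e_j|>z/4$ have $Q$-probability $O_p(\sigma^4)$, and contribute only that much to the quantities below. For the other covariates, $\Delta(x)$ consists of one possibly empty interval near $z$ and one near $-z$. Each has length within $2\eta$ of $d(x)$, and lies within $\max_j|e_j|+\eta$ of $z$ or $-z$. If such an interval has length $\ell$, the normal mass of its inner half exceeds that of its outer half by
$$\frac{\ell^2}{4}\{zf+O(\max_j|e_j|+\eta)\}.$$
Integrating over $x$ gives
$$\Lambda(\Delta)=2\,Qd+o_p(\sigma),\qquad Q(\Delta)=f\Lambda(\Delta)+O_p(\sigma^2),$$
$$Q(U)-Q(V)=\tfrac12zf\,Qd^2+o_p(\sigma^2).\tag{12}$$
In particular, $N=O_p(r\sigma)$.

Given the training data for fit $j$, the pool and reserve terms of $M_j$ are iid. The same empirical process bound gives, uniformly in $s$,
$$M_j(s;[n])=\frac{n-m}{n-r-m}\,M_j(s;I_0)+O_p(\sqrt r).$$
Removing the active observations changes this by at most $NW$. As $\sqrt r+N=o_p(h)$, the check passes with probability tending to one.

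Fix $\epsilon>0$ and consider the event $\{Qd^2\ge\epsilon\sigma^2,\ Qd^4\le\sigma^4/\epsilon\}$. On it, Hölder's inequality gives $Qd\ge(Qd^2)^{3/2}(Qd^4)^{-1/2}\ge\epsilon^2\sigma$. By (12), both $Q(\Delta)$ and $2\theta-1$ are then of exact order $\sigma$. So $N(2\theta-1)^2$ is of order $r\sigma^3\to\infty$.

By (4) and (12), the variable $\mathcal S=\frac12 1\{\text{check passes}\}\Lambda(\Delta)\gamma_N(\theta)$ satisfies, on this event,
$$\mathcal S\ge\{1-o_p(1)\}\,\Lambda(\Delta)\,\frac{Q(U)-Q(V)}{4Q(U)}=\frac z4\,Qd^2-o_p(\sigma^2).$$
Now $\mathcal S\ge0$ always, $\Pr(Qd^4>\sigma^4/\epsilon)\le C\epsilon$, and $Qd^2/\sigma^2$ is bounded in $L^2$. Letting $\epsilon\downarrow0$ gives $E\mathcal S\ge(z/4)E(Qd^2)-o(\sigma^2)$. Combine this with (3), part (a), and the identity $(e_1^2+e_2^2)/2-d^2/4=(e_1+e_2)^2/4$.

*Part (c).* Fix $R>0$ and put $t_1=z-R\sigma$. Choose $t_2>z$ with $\int_{t_1}^{t_2}(\phi-f)=0$, so that $t_2-z\sim R\sigma$. Let $\mathcal B=\{t_1\le|t|\le t_2\}$.

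Define $P'$ by changing the error density to $2f-\phi$ on $\mathcal B$. For large $n$ this is a density. The change reverses the sign of $g$ on $\mathcal B$ and leaves it unchanged elsewhere. The $\chi^2$ divergence between the two laws of the sample satisfies
$$\chi^2\le\{1+C(R\sigma)^3\}^n-1\to0.$$

Define
$$A=\Lambda\{(\psi-1_{C_T})\,g\,1_{\mathcal B}\},\qquad O=\Lambda\{(1_{C_T}-1_{|t|\le z})\,g\,1_{\mathcal B^c}\}.$$
Then $|A|\le CR^2\sigma^2$ deterministically. Since the integrand in (11) is nonnegative,
$$\Lambda\{(\psi-1_{C_T})\,g\,1_{\mathcal B^c}\}\ge-O.$$
Under both laws, the coverage of $\psi$ is at least that of the split method minus $C/n$. Apply (11), and its analogue for $P'$, to the two methods. Writing $E'$ for expectation under $P'$, we obtain
$$\mathrm{Len}_P(\mathrm{split})-\mathrm{Len}_P(\psi)\le-EA+EO+C/n,$$
$$0\le\mathrm{Len}_{P'}(\mathrm{split})-\mathrm{Len}_{P'}(\psi)\le E'A+E'O+C/n.$$
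Adding them bounds the saving at $P$ by
$$|E'A-EA|+EO+E'O+C/n.$$

The first term is at most $CR^2\sigma^2\sqrt{\chi^2}=o(\sigma^2)$. Next,
$$0\le O\le C\sum_\pm Q\big[d_\pm^2\,1\{|d_\pm|>R\sigma/2\}\big].$$
So (B) and (10) give $EO\le C\sigma^2/R^2$ and $EO^2\le C\sigma^4$. By the Cauchy–Schwarz inequality, $E'O\le EO+C\sigma^2\sqrt{\chi^2}$.

The saving is therefore at most $C\sigma^2/R^2+o(\sigma^2)$. It is nonnegative by assumption. Letting $R\to\infty$ proves (c). ∎

For Corollary 2, whiten the covariates. The coefficient error has mean zero and covariance $I/(m-p-1)$, and its squared norm is distributed as a ratio $\chi_p^2/\chi^2_{m-p+1}$ of independent variables. Since $Q\le WP$, it follows that $\sigma^2\sim2p/n$ and that (B) holds.

The two training sets share at most $r$ observations. For a symmetric statistic of $m$ iid variables, two copies sharing $k$ variables have correlation between $0$ and $k/m$ (Hoeffding 1948). The averaged fit thus has mean squared error $\{1+o(1)\}\sigma^2/2$. Finally, $n\sigma^3$ is of order $(p^3/n)^{1/2}$, and Theorem 4 applies. ∎

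### A.5. Proof of Theorem 5

Take $r=3\lfloor\sqrt n\rfloor$. Let $\hat\beta_0$ and $\hat\varsigma^2$ be the usual least squares estimates from the pool, and put
$$H=\big\{|y-x^\top\hat\beta_0|\le z\hat\varsigma\,\{1-p/(n-r)\}^{-1/2}\big\}.$$
Let $L$ be the length of $H(x)$ plus the largest length of the $\mathrm{In}_j(x)$. These do not depend on $x$, so no truncation occurs.

For now fix $K$, and choose training sets with $|T_j\setminus T_l|\ge n/8$ for $j\ne l$. Such sets exist for large $n$, since random ones qualify with probability tending to one. By equivariance take $\Sigma=I$ and $\varsigma=1$. Write $e_j=\hat\beta_j-\beta$, $t=y-x^\top\beta$, and
$$q_*=\frac z{\sqrt{1-2\kappa}},\qquad g_*=2q_*-\frac{2z}{\sqrt{1-\kappa}}>0.$$

*Step 1: limits of the radii.* The chi-squared representation above gives $\|e_j\|^2\to2\kappa/(1-2\kappa)$ for $j\ge1$ and $\|e_0\|^2\to\kappa/(1-\kappa)$, in probability. Each $e_j$ has a uniform direction independent of its norm.

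Let $k$ be a function bounded by one with mean zero under $N(0,1)$. For an orthonormal basis $(o_i)$, the variables $k(X^\top o_i)$ are orthogonal under $P$. Bessel's inequality gives $\sum_i\{Q\,k(X^\top o_i)\}^2\le W^2$. Averaging over bases, a uniform direction $o$ satisfies $E\{Q\,k(X^\top o)\}^2\le W^2/p$.

Hence the target CDF of each score has the same limit in probability as its source CDF. As $h=o(n)$, the split radius and the cutoffs defining $\mathrm{In}_j$ and $\mathrm{Out}_j$ all tend to $q_*$ in probability. The bound (9) gives uniform integrability, so $\mathrm{Len}_P(\mathrm{split})\to2q_*$. Moreover, in probability,
$$Qa_{\rm in}-Q(H)\to0,\qquad\Lambda a_{\rm in}-\Lambda(H)\to g_*,\qquad\Lambda(1-a_{\rm in}-a_{\rm out})\to0.\tag{13}$$

*Step 2: the fits are separated.* Condition on the design and on the errors outside $T_j\setminus T_l$. Then $e_j-e_l$ is a fixed vector plus the centered Gaussian vector
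$$\Big(\sum_{i\in T_j}X_iX_i^\top\Big)^{-1}\sum_{i\in T_j\setminus T_l}X_i\varepsilon_i.$$
By Anderson's inequality, adding a fixed vector cannot increase the probability of a centered ball. With probability tending to one, the matrix being inverted has norm at most $Cn$, and the last sum has norm at least $cn$. So there are $c_0,C_0>0$, free of $K$, such that with probability tending to one
$$\|e_j\|\le C_0,\qquad\|e_j-e_l\|\ge c_0\qquad(1\le j\ne l\le K).\tag{14}$$

*Step 3: separated fits disagree nearly everywhere.* We claim that for any $t_0,\eta>0$ there is a $K$ such that all vectors satisfying (14), in any dimension, obey
$$\Pr_X\Big\{\min_j|t-X^\top e_j|<q_*/2,\ \ \max_j|t-X^\top e_j|>2q_*\Big\}\ge1-\eta\tag{15}$$
for every $|t|\le t_0$.

Otherwise there is a counterexample for every $K$. Apply Ramsey's theorem to increasingly fine roundings of the norms and inner products, and pass to a subsequence. This gives subfamilies of growing size whose Gram matrices converge entrywise to an infinite matrix with constant diagonal $v_1$ and constant off-diagonal $v_0$. We may assume that the values of $t$ converge too.

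Positive semidefiniteness gives $v_0\ge0$, and (14) gives $v_1-v_0\ge c_0^2/2$. The limiting Gaussian sequence is thus a common variable plus iid nondegenerate normal variables. For its first $k$ terms, the event in (15) has probability tending to one as $k\to\infty$. The event is open, so the portmanteau theorem gives a contradiction.

*Step 4: conclusion.* By the definitions of $u$ and $v$,
$$|a_{\rm in}+u-v-1_H|\le(1-a_{\rm in}-a_{\rm out})+1_{\Delta^c}(a_{\rm in}+1_H).$$
Consider the $\Lambda$-integral of the last term. By Steps 1–3, with probability tending to one, the part over $|t|\le t_0$ is at most $4t_0W\eta$. The part over $|t|>t_0$ is small for large $t_0$, uniformly in $K$, because the radii are bounded and the centers $X^\top e_j$ have Gaussian tails. Given $\epsilon>0$, we can therefore choose $t_0$, then $\eta$, then $K$, so that with probability tending to one
$$\Lambda|a_{\rm in}+u-v-1_H|\le\epsilon.$$
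Since $\phi\le1$, the same bound holds with $Q$ in place of $\Lambda$. By (13), with probability tending to one,
$$|Qu-Qv|\le2\epsilon,\qquad|\Lambda v-\Lambda u-g_*|\le2\epsilon.$$

For small $\epsilon$ we have $\Lambda v\ge g_*/2$. Since $v\le a_{\rm in}$, the tail bound places at least $g_*/4$ of this integral in a fixed bounded range of $t$. Thus $Qv\ge c_1>0$, with $c_1$ free of $\epsilon$ and $K$. The quantities $\Lambda u$, $\Lambda v$ and $L$ are bounded by a constant with probability tending to one. So $\Gamma\ge c_1g_*-C\epsilon$, which is positive for small $\epsilon$.

By the law of large numbers in the reserve, with probability tending to one, $G=1$ and $s_u,s_v\ge1-C\epsilon$. The conditional saving (7) is then at least $g_*-C\epsilon-o_p(1)$. It is always nonnegative, so
$$\liminf_n\{\mathrm{Len}_P(\mathrm{split})-\mathrm{Len}_P(\psi)\}\ge g_*-C\epsilon.$$
All bounds are uniform in $(\beta,\Sigma,\varsigma,w)$ after rescaling. Letting $K=K_n$ grow slowly enough completes the proof. ∎
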